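# Graph Covers by Sorting: A Short Proof for the Continuous MAP Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

MAP inference in graphical models is commonly relaxed to an optimization over locally consistent marginals. Ruozzi's theorem for continuous models identifies the value of this relaxation with the best scaled MAP value over all finite graph covers. Its proof truncates the marginals, discretizes them, and invokes the corresponding theorem for discrete models. We give a direct proof that omits all three steps: sample from each marginal, sort the samples, and join samples of equal rank. The analysis needs only the variance of a binomial distribution. We also show that the theorem is false without a condition on the tails of the marginals. We supply a condition that holds in every case treated by the original discretization argument, as well as for all Gaussian models.

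## 1 Introduction

Finding the most probable assignment of a graphical model is NP-hard, so it is often replaced by a relaxation in which the distributions on the factors need only agree on single variables. Graph covers explain what this relaxation computes. For finite state spaces, Ruozzi and Tatikonda [2] showed that its value is the best scaled MAP value over all finite covers, following work of Vontobel and Koetter on decoding [3]. For continuous state spaces, Wald and Globerson [4] studied the relaxation through duality. Ruozzi [1, Theorem 3.1] then extended the characterization by covers to this setting, and deduced tightness for log-concave decomposable and log-supermodular decomposable models.

To our knowledge, the proof in [1] is the only published proof of the continuous theorem. It restricts the marginals to a box, cuts the box into dyadic cubes, and averages the log-potentials over the cubes to obtain a discrete model. It then applies the theorem of [2] and lets both the mesh and the box tend to their limits. The covers themselves come from the discrete theorem, where they are built from rational points of the local marginal polytope.

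In this work, we build the cover directly from the given marginals. The construction is the rank reordering method of Iman and Conover [5], applied to all factors at once with a shared sample for each variable. The method is standard in simulation, and its convergence has been studied by Arbenz et al. [6] and Mainik [7]. Our observation is that the reordering permutations form a graph cover, and that this suffices to prove the theorem. We prove the one estimate that we need. The discrete theorem is not used, and it follows as a special case.

One qualification is unavoidable. No integrability hypothesis is stated in [1], and the passage from bounded to unbounded supports is asserted there without details. In Section 4 we show that this step, and the unrestricted statement, can fail for a smooth, positive, normalizable model. We therefore make a tail condition explicit. Under it, we prove the theorem for all hypergraphs and all log-linear models, including those with discontinuous potentials.

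## 2 Prerequisites

Let $G=(V,\mathcal A)$ be a finite hypergraph, and let $a$ range over the variables $i\in V$ and the factors $\alpha\in\mathcal A$. As in [1], a model on $\mathbb R^V$ is log-linear:

$$f(x)=\prod_a f_a(x_a),\qquad \psi_a(x_a)\triangleq\log f_a(x_a)=\langle\theta_a,\phi_a(x_a)\rangle .$$

The sufficient statistics $\phi_a$ are Borel functions with real components.

### 2.1 The MAP relaxation

A *locally consistent family*, or simply a *family*, $\tau$ consists of probability distributions $\tau_i$ on $\mathbb R$ and $\tau_\alpha$ on $\mathbb R^\alpha$ such that the $i$th marginal of $\tau_\alpha$ is $\tau_i$ whenever $i\in\alpha$. We consider only families whose mean parameters $\mu_a=\mathbb E_{\tau_a}[\phi_a]$ exist. The value of a family is

$$\operatorname{val}_\psi(\tau)\triangleq\sum_a\mathbb E_{\tau_a}[\psi_a]=\langle\theta,\mu\rangle .$$

The relaxation maximizes this value over the set $\mathcal M_L$ of mean parameters of the admitted families.

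### 2.2 Graph covers

**Definition 2.1.** An *$M$-cover* $H$ of $G$ consists of $M$ copies of each variable and each factor, together with a perfect matching between the copies of $i$ and the copies of $\alpha$ for every pair $i\in\alpha$.

This is the usual notion of a cover of the factor graph. An assignment $x^H$ gives a real value to each copy of each variable. A copy of $i$ *sees* its own value, and a copy of $\alpha$ sees the vector in $\mathbb R^\alpha$ formed by the values of its neighbors. Then $\log f^H(x^H)$ is the sum, over all $a$ and all copies of $a$, of $\psi_a$ evaluated at what that copy sees. With $\mathcal C^M(G)$ denoting the set of $M$-covers, put

$$\Lambda(\psi)\triangleq\sup_M\ \sup_{H\in\mathcal C^M(G)}\ \sup_{x^H}\ \frac1M\log f^H(x^H).$$

## 3 Continuous MRFs

The relaxation in [1] is defined with densities, but the proof also uses finite mixtures of point masses. A footnote there offers two readings: the point masses can be approximated by densities, or they can be admitted as measures. We treat both, using the following tail conditions on a family $\tau$.

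- **(T)** There are continuous functions $b_i\ge0$ with $\mathbb E_{\tau_i}[b_i]<\infty$ such that $\psi_\alpha(x_\alpha)\ge-\sum_{i\in\alpha}b_i(x_i)$ for all $\alpha$ and $x_\alpha$.
- **(P)** The negative part of each $\psi_\alpha$ is integrable under the product $\bigotimes_{i\in\alpha}\tau_i$.

Condition (T) implies (P), and it often restricts nothing. Every family satisfies it if the $\psi_\alpha$ are bounded below. The same is true for Gaussian models, where $x_i^2$ is a sufficient statistic and we may take $b_i=Cx_i^2$. If the $\psi_\alpha$ are continuous, every family with bounded support satisfies (T), with $b_i(x_i)=\max_\alpha\max_{\|y\|_\infty\le|x_i|}|\psi_\alpha(y)|$.

**Theorem 3.1.** *The identity*

$$\sup_{\mu\in\mathcal M_L}\langle\theta,\mu\rangle=\sup_M\ \sup_{H\in\mathcal C^M(G)}\ \sup_{x^H}\ \frac1M\log f^H(x^H)\tag{1}$$

*holds, possibly with both sides infinite, in each of the following settings.*

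*(a) The potentials are continuous, and $\mathcal M_L$ comes from the families of densities that satisfy (T). The identity also holds if all families that satisfy (T) are admitted.*

*(b) The potentials are arbitrary, and $\mathcal M_L$ comes from the finitely supported families and the families of densities that satisfy (P).*

### 3.1 Sorted covers

The proof rests on one construction, which works for every family.

**Lemma 3.2.** *For every family $\tau$ and every $M\geq 1$, there is a random $M$-cover with a random assignment in which each copy of $i$ has law $\tau_i$ and the following holds. For each $\alpha$, the vector $Y=Y_\alpha^M$ seen by a uniformly chosen copy of $\alpha$ has marginals $\tau_i$, $i\in\alpha$, and*

$$\bigl|\Pr(Y\le t)-\tau_\alpha(\{x:x\le t\})\bigr|\le\frac{|\alpha|}{\sqrt{2M}}\qquad\text{for all }t\in\mathbb R^\alpha,$$

*where vectors are compared coordinatewise.*

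*Proof.* Make $M$ copies of each $a$ and give each copy a label drawn from $\tau_a$, with all labels independent. Assign to each copy of a variable its label. For each pair $i\in\alpha$, sort the copies of $i$ by their labels and sort the copies of $\alpha$ by the $i$th coordinates of their labels, breaking ties by index. Join copies of equal rank. These are perfect matchings, so they define an $M$-cover.

Choose a copy of $\alpha$ uniformly, independently of the labels. Let $X\sim\tau_\alpha$ be its label and $Y$ the vector that it sees. Given the labels, its neighbor among the copies of $i$ is uniform, so $Y_i\sim\tau_i$.

Fix $i\in\alpha$. Let $N$ and $N'$ count the entries that are at most $t_i$ in the two sorted lists. These entries form initial segments, so exactly $|N-N'|$ matched pairs have one entry at most $t_i$ and the other above $t_i$. By local consistency, $N$ and $N'$ are independent binomial variables with the same parameters $(M,p)$. Hence

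$$\Pr\bigl(1_{\{X_i\le t_i\}}\ne1_{\{Y_i\le t_i\}}\bigr)=\frac{\mathbb E|N-N'|}{M}\le\frac{\sqrt{2Mp(1-p)}}{M}\le\frac1{\sqrt{2M}}.\tag{2}$$

A union bound over $i\in\alpha$ completes the proof. $\square$

We use one textbook fact. If the distribution functions of random vectors $Y^M$ converge pointwise to that of $X$, then $\mathbb E[g(Y^M)]\to\mathbb E[g(X)]$ for every bounded continuous $g$ [8, Section 29]. Applying this to $\min(g,K)$ and letting $K\to\infty$ gives $\liminf_M\mathbb E[g(Y^M)]\ge\mathbb E[g(X)]$ for every continuous $g\ge0$.

*Proof of Theorem 3.1(a).* Let $\tau$ satisfy (T), and take the covers from Lemma 3.2. A supremum is at least an average, so for every $M$,

$$\Lambda(\psi)\ \ge\ \mathbb E\Bigl[\frac1M\log f^H(x^H)\Bigr]=\sum_{i\in V}\mathbb E_{\tau_i}[\psi_i]+\sum_{\alpha\in\mathcal A}\mathbb E[\psi_\alpha(Y^M_\alpha)].\tag{3}$$

The function $g=\psi_\alpha+\sum_{i\in\alpha}b_i$ is continuous and nonnegative, so $\liminf_M\mathbb E[g(Y^M_\alpha)]\ge\mathbb E_{\tau_\alpha}[g]$. The marginals of $Y^M_\alpha$ are exactly the $\tau_i$, so the $b_i$ contribute the same finite amount to both sides. Cancelling them and letting $M\to\infty$ in (3) gives

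$$\operatorname{val}_\psi(\tau)\le\Lambda(\psi).\tag{4}$$

For the reverse inequality we follow [1]. Given $H$ and $x^H$, let $\tau_a$ be the law of what a uniformly chosen copy of $a$ sees. The matchings make this finitely supported family locally consistent, and its value is $\frac1M\log f^H(x^H)$. To obtain densities, add independent noise, uniform on $[-\delta,\delta]$, to every coordinate. The new family is locally consistent and has bounded support, so it satisfies (T). By continuity, its value tends to $\frac1M\log f^H(x^H)$ as $\delta\to0$. $\square$

The device of adding and cancelling the $b_i$ is borrowed from optimal transport [9, Chapter 4].

### 3.2 Discontinuous potentials

In setting (b), the finitely supported family just constructed is itself admitted, so only (4) needs proof.

**Finitely supported families.** In this case $Y^M_\alpha$ takes values in a fixed finite set and converges in distribution to $\tau_\alpha$. Thus $\mathbb E[\psi_\alpha(Y^M_\alpha)]\to\mathbb E_{\tau_\alpha}[\psi_\alpha]$ for any $\psi_\alpha$, and (3) gives (4). In particular, this proves the discrete theorem of [2] for log-linear models.

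**Bounded densities with bounded support.** Suppose that the $\psi_a$ are locally integrable. Let $S$ be uniform on $[-\delta,\delta]^V$, and define $\psi^\delta_a(x_a)=\mathbb E[\psi_a(x_a+S_a)]$. These functions are continuous, and they converge to $\psi_a$ in $L^1$ on bounded sets as $\delta\to0$. On any cover, the $\psi^\delta$-value of an assignment is the expected $\psi$-value after adding $S_i$ to every copy of each $i$. Together with (4) for continuous potentials, this gives

$$\operatorname{val}_{\psi^\delta}(\tau)\le\Lambda(\psi^\delta)\le\Lambda(\psi).$$

Since the densities are bounded and have bounded support, letting $\delta\to0$ gives (4).

This already covers the case treated by the discretization in [1]: Riemann integrable densities on a box, with log-potentials that are integrable over cubes. Inequality (4) also passes to any family whose value is a limit of such values, so we recover the conclusion of [1] whenever its final approximation step is valid. Appendix A replaces that step by a proof for all densities that satisfy (P), which completes part (b).

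## 4 Heavy-tailed marginals

Simons [10] observed that the expectation of a sum of three random variables need not be determined by their marginals. Finite covers cannot reproduce this effect. We use an explicit pair of couplings due to Puccetti et al. [11, Example 2.6].

**Theorem 4.1.** *If $\mathcal M_L$ admits all families of densities whose mean parameters exist, then (1) fails for some normalizable model with smooth, positive potentials.*

*Proof.* Take $V=\{1,2,3,4\}$ with factors $\alpha=\{1,2,3\}$ and $\beta=V$. For $s=x_1+x_2+x_3$ and $\lambda>0$, let

$$\psi_\alpha=\lambda s,\qquad\psi_\beta=-\lambda s,\qquad\psi_i=-\log(1+x_i^2),$$

with sufficient statistics $\phi_\alpha=\phi_\beta=s$ and $\phi_i=\log(1+x_i^2)$. Then $f=\prod_i(1+x_i^2)^{-1}$ is integrable. On any cover, the sum of $s$ over the copies of $\alpha$ equals its sum over the copies of $\beta$, because both count every copy of the variables $1,2,3$ once. Hence $\Lambda(\psi)=0$.

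Let $\Pr(W=2^n)=2^{-n-1}$ for $n\ge0$. An equal mixture of the constant $1$ and $2W$ has the same law as $W$. Let $\tau_\alpha$ be the equal mixture of the laws of $(2W,1,-2W)$ and $(1,2W,-2W)$, and let $\tau_\beta$ be the law of $(W,W,-2W,0)$. Their marginals agree, while $s=1$ under $\tau_\alpha$ and $s=0$ under $\tau_\beta$.

Add independent noise, uniform on $[-0.1,0.1]$, to every coordinate. The result is a locally consistent family of densities. Its mean parameters exist, because $s$ is bounded under both laws and $\mathbb E[\log W]<\infty$. Its value is $\lambda-\sum_i\mathbb E_{\tau_i}[\log(1+x_i^2)]$, which is positive for large $\lambda$. $\square$

If we take $\psi_i=0$ instead, every log-potential is linear, so the model is both log-concave decomposable and log-supermodular decomposable. Its MAP value is $0$, while the family above has value $\lambda$. The tightness results [1, Theorems 3.2 and 3.3] therefore need a tail condition as well. In the settings of Theorem 3.1, their proofs apply unchanged.

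A second footnote in [1] suggests going beyond log-linear models by allowing potentials that vanish. We do not treat that extension, and it is false in general. Take $f_i=1$, $f_\alpha=1_{\{s>1/2\}}$, and $f_\beta=1_{\{s<1/2\}}$. The family above is supported where the potentials equal $1$, so it has value $0$. However, the equality of the two sums of $s$ forces $f^H\equiv0$ on every finite cover.

## 5 Discussion

Sorting independent samples turns a locally consistent family into a graph cover, and the same construction serves for discrete and continuous state spaces. It also controls the size of the cover. Suppose that each $\tau_i$ is supported on $[0,1]$ and each $\psi_\alpha$ is $L$-Lipschitz in the $\ell_1$ norm. Integrating (2) over $t_i$ gives $\mathbb E|X_i-Y_i|\le1/\sqrt{2M}$. Consequently, for every $M$, some assignment on some $M$-cover has scaled value at least

$$\operatorname{val}_\psi(\tau)-\frac{L}{\sqrt{2M}}\sum_{\alpha\in\mathcal A}|\alpha| .$$

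## A Proof of Theorem 3.1(b) for general densities

Let $\tau$ be a family of densities that satisfies (P), and write $\pi_\alpha=\bigotimes_{i\in\alpha}\tau_i$. We reduce (4) to the bounded case of Section 3.2. Replacing $\psi_\alpha$ by $\min(\psi_\alpha,C)$ does not increase $\Lambda$, and it changes the value of $\tau$ arbitrarily little when $C$ is large. We may therefore assume that $\psi_\alpha$ is $\pi_\alpha$-integrable.

First, we make the support bounded. Let $F_i$ be the distribution function of $\tau_i$, and let $Q_i$ be its quantile function on $(0,1)$. Set $Q_i(0)=0$ and extend $Q_i$ to $\mathbb R$ with period $1$. Apply $F$ and $Q$ coordinatewise, and put $\tilde\psi_a=\psi_a\circ Q$. The map $Q$ sends the uniform laws to $\tau_i$ and $\pi_\alpha$, so the $\tilde\psi_a$ are locally integrable. Applying $Q$ to an assignment on a cover shows that $\Lambda(\tilde\psi)\le\Lambda(\psi)$.

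The image $\tilde\tau$ of $\tau$ under $F$ has uniform marginals on $[0,1]$. Since $Q_i(F_i(x))=x$ for $\tau_i$-almost every $x$, we have $\operatorname{val}_{\tilde\psi}(\tilde\tau)=\operatorname{val}_\psi(\tau)$. The law $\tau_\alpha$ has a density and is concentrated where all of its marginal densities are positive, so it is absolutely continuous with respect to $\pi_\alpha$. As $F$ sends $\pi_\alpha$ to the uniform law, $\tilde\tau_\alpha$ has a density $c$ on $[0,1]^\alpha$.

Next, we make this density bounded. For $K>0$, define

$$r_i(u_i)=\int(c-K)_+\,du_{\alpha\setminus i},\qquad\eta=\int(c-K)_+\,du,\qquad c_K(u)=\frac{\min(c(u),K)+\sum_{i\in\alpha}r_i(u_i)}{1+(|\alpha|-1)\eta}.$$

Almost everywhere, $0\le r_i\le1$, and $r_i\to0$ as $K\to\infty$. Also $\eta\to0$. The $i$th marginal of the numerator is $(1-r_i)+r_i+(|\alpha|-1)\eta$, which equals the denominator. Thus $c_K$ is a bounded density on $[0,1]^\alpha$ with uniform marginals.

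Making this replacement for every $\alpha$ gives a family $\tilde\tau^K$ to which Section 3.2 applies. Since $c_K\to c$ almost everywhere and $c_K\le c+|\alpha|$, dominated convergence gives

$$\operatorname{val}_\psi(\tau)=\lim_{K\to\infty}\operatorname{val}_{\tilde\psi}(\tilde\tau^K)\le\Lambda(\tilde\psi)\le\Lambda(\psi).\qquad\square$$
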